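# On recovering infinite sets of missing values from spectrum degeneracy at finitely many points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequences whose Z-transform vanishes at a given finite set of points of the unit circle, with the values on an arbitrary set of times missing. We determine exactly which of these values can be recovered without error when the rate of vanishing may be chosen to suit the missing set. The criterion combines residue classes with the interior Beurling–Malliavin density. It shows that whatever finitely many points can recover, some set of equally spaced points can recover as well, and that finitely many pairwise incommensurate points recover no more than a single point. The main step is a gap theorem for several short arcs. We also obtain the corresponding criterion for stationary Gaussian processes, and describe all sets of integer frequencies that are complete on unions of a bounded number of arcs of almost full measure.

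**Key words:** data recovery, pathwise criteria, Z-transform, gap problem, Beurling–Malliavin density, Landau's phenomenon.

## I. Introduction

Kolmogorov [1] proved that one missing value of a stationary Gaussian sequence with spectral density $\phi$ can be recovered without error if and only if $\int\phi^{-1}=\infty$. Thus an isolated zero of the spectrum can be enough for recovery.

Dokuchaev [2] obtained a pathwise result of this kind. A block of $M=2m+1$ missing values of a square-summable sequence is recoverable if the Z-transform vanishes mildly at $M$ equally spaced points. Other results for finite missing sets are in [3], [4]. Faster vanishing at equally spaced points makes periodic subsequences predictable [5]. These are sufficient conditions, and both [2] and [3] ask for necessary ones. In the language of weighted exponential systems, Arefev and Semenov [6] recently treated finite missing sets with several zeros, and lacunary missing sets with one deep zero.

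This paper considers an arbitrary missing set $S\subset\mathbb Z$ and an arbitrary finite set $E$ of degeneracy points. Which values on $S$ can be recovered if the spectrum vanishes fast enough at $E$? Is the periodic location of the points only a convenience, or is it essential?

For one point, the answer follows from the gap theorem of Mitkovski and Poltoratski [7]; see also [8]. A set of integers supports a nonzero summable sequence with a spectral gap exactly when its interior Beurling–Malliavin density is positive.

For several points, density alone does not decide the question. This is a form of Landau's phenomenon [9]: sparse exponential systems can be complete on large unions of periodically placed intervals. Olevskii and Ulanovskii [10] showed that, for unbounded spectra on the line, periodic gaps allow uniformly discrete uniqueness sets while random gaps do not. Special sets of integer frequencies that are complete on all sets of measure below their density are given in [11]. To our knowledge, no criterion was known for a general set of integers and a general finite set of points.

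Theorem 1 gives such a criterion. The set $E$ determines finitely many periodic sets of integers, which we call masks. Whenever the part of $S$ in a mask has zero interior density, that part can be recovered and removed from $S$. This mechanism extends the splitting into residue classes used in [9], [5]. Our main result is that there is no other mechanism: once no further removal is possible, none of the remaining values is determined, even if the spectrum vanishes on a whole neighbourhood of $E$ of sufficiently small size. Theorem 2 deduces that equally spaced points are universal among finite sets.

The proof rests on an estimate for vector-valued entire functions of small exponential type. The energy integral in it goes back to Beurling and Malliavin [12]. Energy and Lipschitz majorants were used for scalar functions by Koosis and Pedersen [13, Ch. VIII], [14], [15]. We prove the versions that we need, and combine them with Szemerédi's theorem to separate incommensurate frequencies.

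## II. Some definitions and background

We identify the unit circle with $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $x\in\ell^2(\mathbb Z)$, the Z-transform on the circle and its inverse are
$$X(\omega)=\sum_t x(t)e^{-it\omega},\qquad x(t)=\frac1{2\pi}\int_{\mathbb T}X(\omega)e^{it\omega}\,d\omega .$$
Throughout, $E\subset\mathbb T$ is finite and nonempty, and $U_\varepsilon=\{\omega:\operatorname{dist}(\omega,E)<\varepsilon\}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Lebesgue measure of a set.

### The setting of the recovery problem

A *weight for $E$* is a continuous function $W:\mathbb T\setminus E\to[1,\infty)$. As in [2], let $\mathcal X(W)$ be the class of $x\in\ell^2$ with
$$\|x\|_W=\frac1{2\pi}\int_{\mathbb T}W|X|\,d\omega<\infty .$$
The values of $x$ on $S\subset\mathbb Z$ are missing, and all other values are observed.

**Definition 1.** Let $t\in S$.

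1. The value at $t$ is *determined* on $\mathcal X(W)$ if any two members of this class that agree outside $S$ agree at $t$.
2. It is *linearly recoverable* on $\mathcal X(W)$ if, for every $\gamma>0$, there is a finitely supported kernel $h$ such that
$$\Big|x(t)-\sum_{s\notin S}h(s)x(s)\Big|\le\gamma\|x\|_W\qquad\text{for all }x\in\mathcal X(W).$$

A linearly recoverable value is determined.

### Thin and thick sets

A set $T\subset\mathbb Z$ is *thin* if there are disjoint bounded intervals $I_k\subset\mathbb R$ with
$$\sum_k\frac{|I_k|^2}{1+\operatorname{dist}(0,I_k)^2}=\infty,\qquad \frac{\#(T\cap I_k)}{|I_k|}\to0 .$$
Otherwise $T$ is *thick*. The thin sets are those of zero interior Beurling–Malliavin density [7, §1.3]. Subsets of thin sets are thin. Sets contained in a half-line are thin, and sets that meet every interval of some fixed length are thick.

**Proposition 1** ([7, Theorem A]). *A set $T\subset\mathbb Z$ is thick if and only if it supports a nonzero $y\in\ell^1$ whose transform $Y$ vanishes on an arc.*

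We use only the "if" part.

## III. The main results

### Masks and the core of a missing set

Two points of $\mathbb T$ are *commensurate* if their difference is a rational multiple of $2\pi$. Split $E$ into commensurability classes $E_1,\dots,E_d$. Let $M(E)$ be the least integer $M\ge1$ such that $M(\theta-\theta')\in2\pi\mathbb Z$ whenever $\theta,\theta'$ belong to the same class.

**Definition 2.** A *mask* is a set of the form
$$\Big\{n\in\mathbb Z:\ \sum_{\theta\in E_j}c_\theta e^{-in\theta}\ne0\Big\},\qquad 1\le j\le d,\quad c_\theta\in\mathbb C .$$
A set $K\subset\mathbb Z$ is *saturated* if its intersection with every mask is either empty or thick. The *core* $K_E(S)$ is the largest saturated subset of $S$.

The core exists because unions of saturated sets are saturated. Each mask is a union of residue classes modulo $M(E)$, so there are finitely many masks. The core can be computed as follows.

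**Proposition 2.** *Put $S_0=S$. If $S_k\cap P$ is nonempty and thin for some mask $P$, put $S_{k+1}=S_k\setminus P$. For any choice of masks, this process stops after at most $\#E$ steps, and its result is $K_E(S)$.*

### Recoverable values

**Theorem 1.** *Let $E\subset\mathbb T$ be finite and nonempty, let $S\subset\mathbb Z$, and let $K=K_E(S)$.*

*(i) There is a weight $W$ for $E$, depending on $S$, such that the value at every $t\in S\setminus K$ is linearly recoverable on $\mathcal X(W)$.*

*(ii) There is $\varepsilon>0$ such that, for every $t\in K$, some $y\in\ell^1$ satisfies*
$$\operatorname{supp}y\subset K,\qquad y(t)=1,\qquad Y=0\ \text{ on }U_\varepsilon .$$
*In particular, the value at $t\in K$ is not determined on $\mathcal X(W)$ for any weight $W$ for $E$.*

Part (ii) is the gap theorem for several arcs. It follows by duality from the next estimate.

**Proposition 3.** *Let $K$ be nonempty and saturated. There are $\varepsilon,C>0$ with the following property. Let $F=(F_\theta)_{\theta\in E}$ be entire, with $\sup_z|F(z)|e^{-\varepsilon|\operatorname{Im}z|}<\infty$, and let $g(n)=\sum_{\theta\in E}F_\theta(n)e^{-in\theta}$. Then*
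$$|g(t)|\le Ce^{|t|}\sup_{n\in K\setminus\{t\}}|g(n)|\qquad\text{for all }t\in K .$$

### The role of periodically located points

Let $\Pi_M=\{2\pi k/M:\ 0\le k<M\}$.

**Theorem 2.** *Let $S\subset\mathbb Z$.*

*(i) The core $K_{\Pi_M}(S)$ is the union of those sets $S\cap(r+M\mathbb Z)$ that are thick. If $M=M(E)$, then $K_{\Pi_M}(S)\subset K_E(S)$. Thus every value that is determined for some weight for $E$ is linearly recoverable for some weight for $\Pi_M$.*

*(ii) There exist a finite set $E$ and a weight for $E$ for which all values on $S$ are determined if and only if, for some $M\ge1$, all the sets $S\cap(r+M\mathbb Z)$ are thin.*

*(iii) If no two distinct points of $E$ are commensurate, then $K_E(S)=\varnothing$ for thin $S$, and $K_E(S)=S$ for thick $S$.*

The number $M(E)$ may be larger than $\#E$.

### Gaussian processes and Landau's phenomenon

The same core governs the stochastic problem.

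**Theorem 3.** *Let $E=-E$ be finite and nonempty, and let $S\subset\mathbb Z$. Consider real centred stationary Gaussian sequences $\xi$ with a spectral density $\phi$.*

*(i) There is a continuous $\phi$ with zero set $E$ such that $\xi(t)$ is almost surely a function of $\{\xi(s)\}_{s\notin S}$ for every $t\in S\setminus K_E(S)$.*

*(ii) If $1/\phi$ is locally integrable on $\mathbb T\setminus E$, then this fails for every $t\in K_E(S)$.*

**Theorem 4.** *Let $\Lambda\subset\mathbb Z$, $S=\mathbb Z\setminus\Lambda$ and $m\ge1$. The following are equivalent.*

*(a) The system $\{e^{in\omega}\}_{n\in\Lambda}$ is complete in $L^2(\Sigma_k)$ for some sets $\Sigma_k\subset\mathbb T$ with $|\Sigma_k|\to2\pi$, each a union of at most $m$ arcs.*

*(b) $K_E(S)=\varnothing$ for some $E$ with $1\le\#E\le m$.*

*Consequently, (a) holds for some $m$ if and only if, for some $M$, all the sets $S\cap(r+M\mathbb Z)$ are thin.*

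## IV. Examples

**Example 1 (two points).** Let $E=\{0,\theta\}$. If $\theta/2\pi$ is irrational, all values on $S$ are recoverable for a suitable weight exactly when $S$ is thin.

Now let $\theta/2\pi$ have denominator $q\ge2$ in lowest terms. The nonempty masks are $\mathbb Z$ and the complements of single residue classes modulo $q$. By Proposition 2, all values are recoverable for a suitable weight exactly when, for some $r$, both $S\cap(r+q\mathbb Z)$ and $S\setminus(r+q\mathbb Z)$ are thin.

**Example 2 (a period forced by the observations).** Fix $M\ge2$. For each $k\ge0$, among the times with $2^k\le|n|<2^{k+1}$, observe only those with $n\equiv k\pmod M$. The missing set $S$ has density $1-1/M$. Each set $S\cap(r+M\mathbb Z)$ omits infinitely many intervals $[2^k,2^{k+1})$, so it is thin. Hence fast enough vanishing at $\Pi_M$ recovers every value.

If $M$ does not divide $M'$, then every set $S\cap(r+M'\mathbb Z)$ has bounded gaps and is thick. By Theorem 2(i), a finite set $E$ cannot determine even one missing value unless $M$ divides $M(E)$.

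## V. Proofs

### Auxiliary estimates

In Lemmas 1–5 and in the proof of Proposition 3, $x$ and $s$ are real variables. For $R>0$ we write
$$w(x)=w_R(x)=\frac1{R^2+x^2}.$$

**Lemma 1.** *Let $T$ be thick. There are $\delta>0$ and a function $\tau(R)$, tending to $0$ as $R\to\infty$, with the following property. If $I_k$ are disjoint bounded intervals with centres $a_k$ and $\#(T\cap I_k)<\delta|I_k|$, then $\sum_k|I_k|^2w_R(a_k)\le\tau(R)$.*

*Proof.* Call $I$ *$\gamma$-sparse* if $\#(T\cap I)<\gamma|I|$. For $N\ge1$, let $\Theta(\gamma,N)$ be the supremum of $\sum|I|^2/\operatorname{dist}(0,I)^2$ over finite disjoint families of bounded $\gamma$-sparse intervals that miss $[-N,N]$.

Suppose that $\Theta(\gamma,N)>1$ for all $\gamma,N$. Taking such families successively farther out, with $\gamma=1,\frac12,\frac13,\dots$, would show that $T$ is thin. Hence $\Theta(\gamma,N_0)\le1$ for some $\gamma,N_0$. Moreover, $\Theta(\gamma,N)\to0$ as $N\to\infty$. Otherwise a union of successively more distant families would give $\Theta(\gamma,N_0)=\infty$.

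Put $\delta=\gamma/4$ and let $N\ge N_0$. Suppose that a $\delta$-sparse interval $I$ meets $[-N,N]$ and that $|I|>4N$. Then $I$ contains an open interval adjacent to $[-N,N]$, of length at least $(|I|-2N)/2>|I|/4>N$. That interval is $\gamma$-sparse, which contradicts $\Theta(\gamma,N)\le1$.

Thus the intervals $I_k$ that meet $[-N,N]$ lie in $[-5N,5N]$. We can take $\tau(R)=\inf_{N\ge N_0}\big(\Theta(\gamma,N)+100N^2/R^2\big)$. $\square$

Let $\mathcal P_\rho(x)=\rho/(\pi(x^2+\rho^2))$ be the Poisson kernel.

**Lemma 2.** *Let $G:\mathbb C\to\mathbb C^d$ be entire, with $\sup_z|G(z)|e^{-\varepsilon|\operatorname{Im}z|}<\infty$, and let $u=\log^+|G|$. For $\rho>0$,*
$$u(x\pm i\rho)\le\varepsilon\rho+(\mathcal P_\rho*u)(x),\tag{1}$$
$$u(x)\le\varepsilon\rho+(\mathcal P_\rho*u)(x).\tag{2}$$
*If $f(x)=u(x)/(x+iR)$ and $J=\int_{\mathbb R}uw$, then*
$$\iint_{\mathbb R^2}\frac{|f(x)-f(s)|^2}{(x-s)^2}\,dx\,ds\le2\pi\varepsilon J+J^2.\tag{3}$$

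*Proof.* In the upper and lower half-planes, $u(z)-\varepsilon|\operatorname{Im}z|$ is subharmonic, bounded above and continuous up to the boundary. This gives (1). Applying (1) to $G(z+i\rho/2)$ gives
$$u(x)\le\varepsilon\rho/2+\int\mathcal P_{\rho/2}(x-s)\,u(s+i\rho/2)\,ds .$$
Another use of (1), with $\mathcal P_{\rho/2}*\mathcal P_{\rho/2}=\mathcal P_\rho$, proves (2).

Inequality (2) can be written as
$$\int\frac{u(x)-u(s)}{(x-s)^2+\rho^2}\,ds\le\pi\varepsilon .$$
Multiply by $u(x)w(x)\ge0$, integrate, and symmetrize in $x,s$. The integrals converge absolutely, since $u$ is bounded on $\mathbb R$. We get
$$\iint\frac{(u(x)-u(s))\,(u(x)w(x)-u(s)w(s))}{(x-s)^2+\rho^2}\,dx\,ds\le2\pi\varepsilon J .$$
By direct expansion, the numerator equals
$$|f(x)-f(s)|^2-(x-s)^2u(x)w(x)\,u(s)w(s).$$
The second term contributes at most $J^2$ in absolute value. Letting $\rho\downarrow0$ gives (3) by monotone convergence. $\square$

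**Lemma 3.** *For $H\ge1$ and $0<\kappa<1$ there is $C(H,\kappa)$ with the following property. Let $I=(a-l,a+l)$, $l\ge H$ and $D\ge1$. Let $g$ be entire, with $|g(z)|\le e^D$ for $|z-a|\le13l$ and $\sup_I|g|>1$. Then, for all $x\in I$ outside a set of measure at most $C(H,\kappa)D$,*
$$|g(x+h)-g(x)|\le\kappa|g(x)|\qquad\text{for all }h\in[-H,H].$$

*Proof.* Choose $x_0\in I$ with $|g(x_0)|>1$. Let $z_1,\dots,z_N$ be the zeros of $g$ in $|z-x_0|\le6l$, with multiplicities. Jensen's formula in $|z-x_0|\le12l$ gives $N\le D/\log2$. The standard estimate for the logarithmic derivative [16, §3.9, Lemma $\alpha$], in the same disc, gives
$$\Big|\frac{g'(z)}{g(z)}-\sum_k\frac1{z-z_k}\Big|\le\frac{C'D}{l},\qquad|z-x_0|\le3l,$$
with an absolute constant $C'$. Put $\gamma=\kappa/(6H)$. We may assume that $C'D/l\le\gamma$, since otherwise all of $I$ can be declared exceptional.

Remove three sets from $I$.

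1. The points with $|x-\operatorname{Re}z_k|<2H$ for some $k$. They have measure at most $4HN$.
2. The points with $|\sum_k(x-z_k)^{-1}|>\gamma$. The imaginary part of this sum has $L^1$ norm at most $\pi N$. Its real part is $\pi$ times the Hilbert transform of a positive measure of mass $N$. By the weak $(1,1)$ inequality, these points have measure $O(N/\gamma)$.
3. The remaining points with $2H\sum_k|x-z_k|^{-2}>\gamma$. By Chebyshev's inequality, they have measure at most $2N/\gamma$.

For any other $x$ and $|h|\le H$, we have $|x+h-z_k|\ge|x-z_k|/2$. Therefore
$$\Big|\sum_k\frac1{x+h-z_k}-\sum_k\frac1{x-z_k}\Big|\le2H\sum_k|x-z_k|^{-2}\le\gamma .$$
Thus $g$ has no zeros on $[x-H,x+H]$, and $|g'/g|\le3\gamma$ there. It follows that $|g(x+h)/g(x)-1|\le e^{\kappa/2}-1\le\kappa$. $\square$

The next lemma limits cancellation between incommensurate frequencies.

**Lemma 4.** *Let $\beta_1,\dots,\beta_d$ be pairwise incommensurate, and let $0<\eta<1$. There are $c_0,C_0,l_*>0$ with the following property. Let $I=(a-l,a+l)$ with $l\ge l_*$. Let $G=(G_1,\dots,G_d)$ be entire, with $|G(z)|\le e^{c_0l}$ for $|z-a|\le13l$. Suppose that*
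$$\Big|\sum_jG_j(n)e^{-in\beta_j}\Big|\le1\tag{4}$$
*for at least $\eta l$ integers $n\in I$. Then $\log^+|G|\le C_0$ on a subset of $I$ of measure at least $\eta l/8$.*

*Proof.* By Szemerédi's theorem [17], there is an integer $H$ such that every set of at least $\eta H/4$ out of $H$ consecutive integers contains a progression $n_0+kq$, $0\le k<d$, with $1\le q\le H$.

For each such $q$, the numbers $e^{-iq\beta_j}$ are distinct, so their Vandermonde matrix is invertible. Hence there is $\kappa\in(0,1)$ such that
$$\max_{0\le k<d}\Big|\sum_j\alpha_je^{-i(n_0+kq)\beta_j}\Big|\ge2\kappa\sum_j|\alpha_j|\tag{5}$$
for all $\alpha\in\mathbb C^d$, $n_0\in\mathbb Z$ and $1\le q\le H$. Put
$$c_0=\frac{\eta}{8d\,C(H,\kappa)},\qquad l_*=\max(4H/\eta,\ 1/c_0).$$

Cut $I$ into half-open blocks of length $H$ and a remainder containing at most $H$ integers. Call a block *rich* if at least $\eta H/4$ of its integers satisfy (4). The other blocks and the remainder contain at most $\eta l/2+H\le3\eta l/4$ such integers. So the rich blocks have total length at least $\eta l/4$.

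Apply Lemma 3, with $D=c_0l$, to each component with $\sup_I|G_j|>1$. The exceptional sets have total measure at most $\eta l/8$. Let $x$ be a non-exceptional point of a rich block. Such points have measure at least $\eta l/8$.

Put $\alpha_j=G_j(x)$ if $\sup_I|G_j|>1$, and $\alpha_j=0$ otherwise. At every integer $n$ of this block that satisfies (4),
$$\Big|\sum_j\alpha_je^{-in\beta_j}\Big|\le1+d+\kappa\sum_j|\alpha_j| .$$
These integers contain a progression as above. By (5), $\sum|\alpha_j|\le(1+d)/\kappa$. Hence $|G(x)|\le d+(1+d)/\kappa$. $\square$

**Lemma 5.** *Let $v\ge0$ be bounded and continuous on $\mathbb R$, and put*
$$L(x)=\max_s\,(v(s)-|x-s|),\qquad B=\int Lw .$$
*Assume that $B<1/400$, and let $C_1=2\cdot10^5$.*

*(a) For all $a\in\mathbb R$, $L(a)\le|a+iR|/10$. Consequently,*
$$\tfrac49w(a)\le w(x)\le4w(a)\qquad\text{if }|x-a|\le5L(a).\tag{6}$$

*(b) There are disjoint intervals $I_k=(a_k-l_k,a_k+l_k)$, with $l_k=L(a_k)=v(a_k)>0$, such that*
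$$\int\frac{L(s)\,ds}{(s-a_k)^2+l_k^2}\le C_1\quad\text{for all }k,\qquad\sum_kl_k^2w(a_k)\ge\frac B{C_1}.\tag{7}$$

*Proof.* The function $L$ is a bounded $1$-Lipschitz majorant of $v$.

(a) Put $\rho=|a+iR|$. If $L(a)>\rho/10$, then $L\ge\rho/20$ and $w\ge1/(2\rho^2)$ on $|x-a|\le\rho/20$. This gives $B\ge1/400$, a contradiction. Inequality (6) follows, since $\rho/2\le|x+iR|\le3\rho/2$ in its range.

(b) Where $L(x)>0$, define
$$\Phi(x)=\int\frac{L(s)\,ds}{(x-s)^2+L(x)^2}.$$
Write $\int_{\{L>0\}}L\Phi w$ as a double integral. The part where $L(s)\le L(x)$ is at most $\pi B$, by integration in $s$. On the part where $L(s)>L(x)$, use
$$(x-s)^2+L(s)^2\le3\big((x-s)^2+L(x)^2\big),\qquad w(x)\le2w(s)+2(x-s)^2w(x)w(s).$$
That part is then at most
$$6\iint\frac{L(s)^2w(s)}{(x-s)^2+L(s)^2}\,dx\,ds+6B^2=6\pi B+6B^2 .$$
Therefore
$$\int_{\{L>0\}}L\Phi w\le23B.\tag{8}$$

Let $L(x)>0$, and let the maximum defining $L(x)$ be attained at $a$. Then $v(a)=L(x)+|x-a|\ge L(a)$. So $v(a)=L(a)$ and $|x-a|<L(a)$. Hence the intervals $(a-L(a),a+L(a))$ with $L(a)=v(a)>0$ cover $\{L>0\}$.

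By the Vitali covering lemma, there is a disjoint subfamily $I_k$ whose fivefold dilates cover $\{L>0\}$. On the $k$th dilate, $L\le6l_k$. By (6),
$$B\le240\sum_kl_k^2w(a_k).$$
For $|x-a_k|\le l_k/2$, we have $l_k/2\le L(x)\le3l_k/2$, and hence $\Phi(x)\ge\Phi(a_k)/3$. So (6) and (8) give
$$\sum_kl_k^2w(a_k)\Phi(a_k)\le\tfrac{27}2\cdot23B\le311B .$$
Discard the intervals with $\Phi(a_k)>C_1$. They contribute at most $311B/C_1\le B/480$ to $\sum l_k^2w(a_k)$. The remaining intervals satisfy (7). $\square$

### Proof of Proposition 3

The idea is that each large peak of $F$, outside an exceptional family of intervals, forces a definite amount of oscillation. For small $\varepsilon$, inequality (3) does not leave enough energy for these oscillations.

*Step 1: residue classes.* Let $M=M(E)$ and choose $\beta_j\in E_j$. Define $A_r:\mathbb C^E\to\mathbb C^d$ by
$$(A_rc)_j=\sum_{\theta\in E_j}c_\theta e^{-ir(\theta-\beta_j)} .$$
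This nonzero linear map depends only on $r$ modulo $M$. With $G^{(r)}=A_rF$, we have
$$g(n)=\sum_jG^{(r)}_j(n)e^{-in\beta_j}\qquad\text{for }n\equiv r\pmod M.\tag{9}$$

Let $Q$ be the set of residues of the elements of $K$. Call $Q'\subset Q$ *full* if $\bigcap_{r\in Q'}\ker A_r=\bigcap_{r\in Q}\ker A_r$. The empty set is not full. Seminorms with the same kernel on a finite-dimensional space are equivalent. So there is $C_2\ge1$ such that, for every full $Q'$ and every $c$,
$$\max_{r\in Q}|A_rc|\le C_2\max_{r\in Q'}|A_rc|.\tag{10}$$

If $Q'$ is not full, then $T(Q')=\{n\in K:\ n\bmod M\notin Q'\}$ is thick. Indeed, there is $c$ with $A_rc=0$ for all $r\in Q'$, and with $(A_{r_0}c)_j\ne0$ for some $r_0\in Q$ and some $j$. The mask $\{n:(A_nc)_j\ne0\}$ meets $K$. Its intersection with $K$ is therefore thick, and it is contained in $T(Q')$.

Choose $\delta\in(0,1)$ that serves in Lemma 1 for all these finitely many sets. Let $\tau(R)$ be the sum of the corresponding functions. Call an interval $I$ *regular* if $\#(T(Q')\cap I)\ge\delta|I|$ for every $Q'$ that is not full. For regular $I$, the set
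$$Q(I)=\{r\in Q:\ \#(K\cap I\cap(r+M\mathbb Z))\ge\delta|I|/M\}$$
is full, because $T(Q(I))$ has fewer than $\delta|I|$ points in $I$.

*Step 2: constants.* Put $\eta=\delta/M$, and take $c_0,C_0,l_*$ from Lemma 4. Define
$$\lambda=\min\Big(1,\frac{c_0}{74C_1}\Big),\qquad c_1=\frac{\eta}{(256C_1)^2},\qquad b=\frac{c_1}{4MC_1},\qquad\varepsilon=\frac{\lambda b}{2\pi},$$
$$l^*=\max\Big(l_*,\ \frac1\eta,\ \frac{2\log C_2}\lambda,\ \frac{128C_0C_1}\lambda\Big).$$
Then $b<1/400$ and $\varepsilon\le\lambda$. Choose $R_0>0$ such that
$$\tau(R)+\frac{4l^*}R<\frac b{2C_1}\qquad\text{for }R\ge R_0.\tag{11}$$
All these constants depend only on $E$ and $K$.

Fix $t\in K$. By homogeneity, it suffices to bound $|g(t)|$ when $|g|\le1$ on $K\setminus\{t\}$. Put
$$u_r=\log^+|G^{(r)}|,\qquad v=\lambda^{-1}\max_{r\in Q}u_r .$$
Let $L$ be the majorant of $v$ from Lemma 5, and let $B(R)=\int Lw_R$. We shall show that
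$$B(R)\ne b\qquad\text{for all }R\ge R_0.\tag{12}$$
Suppose that $B(R)=b$ for some $R\ge R_0$. Take the intervals $I_k$ from Lemma 5, and put $f_r(x)=u_r(x)/(x+iR)$.

*Step 3: the energy on one interval.* Call $I_k$ *good* if it is regular and $l_k\ge l^*$. Let $I=(a-l,a+l)$ be a good interval. Since $v(a)=l$, inequality (10) gives $r\in Q(I)$ with
$$u_r(a)\ge\lambda l-\log C_2\ge\lambda l/2.\tag{13}$$

We first show that $u_r$ is small on a fixed proportion of $I$. Let $z=x\pm i\rho$ satisfy $|z-a|\le13l$. For $|s-a|\le26l$ we have $L(s)\le27l$. For $|s-a|>26l$ we have $|s-x|\ge|s-a|/2$, and so
$$\mathcal P_\rho(x-s)\le\frac{34\,l}{(s-a)^2+l^2}.$$
Since $u_r\le\lambda L$ on $\mathbb R$, inequalities (1) and (7) give
$$u_r(z)\le13\varepsilon l+27\lambda l+34C_1\lambda l\le74C_1\lambda l\le c_0l .$$
By continuity this holds for real $z$ as well.

The set $K\setminus\{t\}$ has at least $2\eta l-1\ge\eta l$ points in $I\cap(r+M\mathbb Z)$. By (9), Lemma 4 applies to $G^{(r)}$. Thus $u_r\le C_0$ on a set $\Omega\subset I$ with $|\Omega|\ge\eta l/8$. By (6),
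$$|f_r|\le2C_0\sqrt{w(a)}\le\frac{\lambda l\sqrt{w(a)}}{64C_1}\qquad\text{on }\Omega.\tag{14}$$

Next we show that the mean of $u_r$ over $I$ is large. Apply (2) at $a$ with $\rho=l/(8C_1)$. By (13) and (7),
$$\frac{\lambda l}2\le\varepsilon\rho+\frac1{\pi\rho}\int_Iu_r+\frac{2\rho}\pi\lambda C_1\le\frac1{\pi\rho}\int_Iu_r+\frac{\lambda l}4 .$$
Hence $\int_Iu_r\ge\pi\lambda l^2/(32C_1)$. By (6),
$$\frac1{|I|}\int_I|f_r|\ge\frac{\lambda l\sqrt{w(a)}}{32C_1}.\tag{15}$$

Now use (14), (15) and the Cauchy–Schwarz inequality on $I\times\Omega$:
$$\iint_{I\times I}\frac{|f_r(x)-f_r(s)|^2}{(x-s)^2}\,dx\,ds\ge\frac{|I|\,|\Omega|}{4l^2}\Big(\frac{\lambda l}{64C_1}\Big)^2w(a)\ge c_1\lambda^2l^2w(a).\tag{16}$$

*Step 4: summation.* The residue $r$ in (16) depends on the interval, so we sum (3) over all $r\in Q$. The intervals are disjoint, and $\int u_rw\le\lambda b$. Therefore
$$c_1\lambda^2\sum_{I_k\text{ good}}l_k^2w(a_k)\le M(2\pi\varepsilon\lambda b+\lambda^2b^2)=2M\lambda^2b^2 .$$
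So the good intervals contribute at most $b/(2C_1)$ to $\sum l_k^2w(a_k)$.

By Lemma 1, the intervals that are not regular contribute at most $\tau(R)$. By (6), those with $l_k<l^*$ contribute at most $\frac98l^*\int w\le4l^*/R$. By (11), the whole sum is less than $b/C_1$. This contradicts (7) and proves (12).

Since $L$ is bounded, $B(R)$ is continuous and tends to $0$ as $R\to\infty$. Hence (12) implies $B(R_0)<b$. Lemma 5(a) now gives $L(t)\le(|t|+R_0)/10$. By (9),
$$|g(t)|\le\sqrt d\,e^{\lambda L(t)}\le\sqrt d\,e^{R_0}e^{|t|}.\qquad\square$$

### Proofs of the remaining statements

**Lemma 6.** *Let $\mu$ be a finite complex measure on $\mathbb T\setminus U_\varepsilon$, where $\varepsilon>0$, and let $y(n)=\int e^{in\omega}d\mu(\omega)$. Then $\operatorname{supp}y$ is saturated.*

*Proof.* Let $P$ be the mask defined by $p(n)=\sum c_\theta e^{-in\theta}$, and suppose that $t\in P\cap\operatorname{supp}y$. We have $p(n)y(n)=\int e^{in\omega}d\nu$, where the measure $\nu=\sum c_\theta\,\mu(\cdot+\theta)$ vanishes on $(-\varepsilon,\varepsilon)$.

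Choose a smooth $\psi$ supported in $(-\varepsilon/2,\varepsilon/2)$ such that $\check\psi(n)=\int\psi(\omega)e^{in\omega}d\omega$ is nonzero at $n=t$. The sequence $py\check\psi$ is nonzero, summable and supported in $P\cap\operatorname{supp}y$. Its transform $2\pi\,\nu*\psi$ vanishes near $0$. By Proposition 1, $P\cap\operatorname{supp}y$ is thick. $\square$

*Proof of Proposition 2.* If $S_k\cap P$ is thin, a saturated subset of $S_k$ cannot meet $P$. Hence every $S_k$ contains the core. When the process stops, $S_k$ is saturated, so it equals the core. At each step, the space of $c\in\mathbb C^E$ for which $\sum_{\theta\in E}c_\theta e^{-in\theta}$ vanishes on $S_k$ grows strictly. So there are at most $\#E$ steps. $\square$

*Proof of Theorem 1.* (i) Enumerate $S\setminus K$ as $t_1,t_2,\dots$; the list may be finite or empty. Suppose that a measure on $\mathbb T\setminus U_{1/k}$ annihilates $e^{is\omega}$ for all $s\notin S$. By Lemma 6, its coefficient sequence is supported in $K$, so it also annihilates every $e^{it_j\omega}$. By the Hahn–Banach theorem, there are finitely supported kernels $h_{j,k}$ such that
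$$\Delta_{j,k}(\omega)=e^{it_j\omega}-\sum_{s\notin S}h_{j,k}(s)e^{is\omega}$$
satisfies $|\Delta_{j,k}|\le1/k$ outside $U_{1/k}$.

Choose $m_k\ge1$ with $\sup_{\mathbb T}|\Delta_{j,k}|\le m_k$ for all $j\le k$. Let $\chi_k\ge0$ be a continuous function of $\operatorname{dist}(\omega,E)$ that equals $1$ on $U_{1/k}$ and vanishes outside $U_{2/k}$. Put
$$W=1+\sum_kk\,m_k\chi_k .$$
The sum is locally finite outside $E$. Thus $W$ is a weight for $E$, and it tends to infinity at $E$. By construction,
$$|\Delta_{j,k}|\le W/k\quad\text{on }\mathbb T\setminus E,\qquad k\ge j.\tag{17}$$
The recovery error of $h_{j,k}$ is $|\frac1{2\pi}\int X\Delta_{j,k}|\le\|x\|_W/k$.

(ii) We may assume that $K\neq\varnothing$. Take $\varepsilon$ from Proposition 3, and fix $t\in K$. Consider the functions
$$F_\theta(z)=\int\psi_\theta(\omega)e^{-i\omega z}d\omega,\qquad\psi_\theta\in C_c^\infty(-\varepsilon,\varepsilon).$$
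They satisfy the growth condition of Proposition 3, and the corresponding sequences $g$ tend to zero at infinity. So $g|_{K\setminus\{t\}}\mapsto g(t)$ is a well-defined bounded linear functional on a subspace of the space of null sequences on $K\setminus\{t\}$.

By the Hahn–Banach theorem, there is $y\in\ell^1$ supported in $K$, with $y(t)=1$, such that
$$0=\sum_ny(n)g(n)=\sum_{\theta\in E}\int\psi_\theta(\omega)Y(\theta+\omega)\,d\omega$$
for all choices of $\psi_\theta$. Hence $Y=0$ on $U_\varepsilon$. The sequences $y$ and $0$ belong to $\mathcal X(W)$ for every weight $W$ for $E$. They agree outside $S$ and differ at $t$. $\square$

*Proof of Theorem 2.* By the discrete Fourier transform, the masks of $\Pi_M$ are all the unions of residue classes modulo $M$. This gives the formula for $K_{\Pi_M}(S)$. If $M=M(E)$, every mask of $E$ is a mask of $\Pi_M$. So $K_{\Pi_M}(S)$ is saturated for $E$, and it lies in $K_E(S)$. Together with Theorem 1, this proves (i) and (ii). In case (iii), the only nonempty mask is $\mathbb Z$. $\square$

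*Proof of Theorem 3.* For Gaussian variables, conditional expectation is orthogonal projection onto the closed linear span. Thus $\xi(t)$ is a function of the observations exactly when $\inf_\Delta\int|\Delta|^2\phi=0$. Here $\Delta$ runs over the polynomials $e^{it\omega}-\sum_{s\notin S}h(s)e^{is\omega}$.

For (i), take the weight $W$ constructed above. Put $\phi=W^{-2}$ outside $E$ and $\phi=0$ on $E$. This function is continuous, and it is even because $E=-E$. By (17), $\int|\Delta_{j,k}|^2\phi\le2\pi/k^2$ for $k\ge j$.

For (ii), take $y$ from Theorem 1(ii). Then $\int\Delta Y=2\pi$ for every $\Delta$. Therefore
$$4\pi^2\le\int_{\mathbb T}|\Delta|^2\phi\cdot\int_{\mathbb T\setminus U_\varepsilon}|Y|^2\phi^{-1},$$
and the last integral is finite. $\square$

*Proof of Theorem 4.* Assume (b). The set $\mathbb T\setminus U_\varepsilon$ is a union of at most $m$ arcs. Let $f\in L^2(\mathbb T\setminus U_\varepsilon)$ be orthogonal to the system. By Lemma 6, the coefficient sequence of $\bar f\,d\omega$ is supported in $K_E(S)=\varnothing$. So $f=0$, and (a) follows on letting $\varepsilon\to0$.

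Assume (a). The complement of $\Sigma_k$ is covered by $m$ arcs whose lengths tend to zero. Along a subsequence their centres converge. Let $E$ be the set of limits. If $K_E(S)\ne\varnothing$, take $y$ and $\varepsilon$ from Theorem 1(ii). For large $k$ in the subsequence, $\mathbb T\setminus\Sigma_k\subset U_\varepsilon$. Then $\bar Y$ is a nonzero element of $L^2(\Sigma_k)$ orthogonal to the system, a contradiction.

The last assertion follows from Theorem 2(i). $\square$

## VI. On robustness with respect to noise

The core also separates robust recovery from failure. Suppose that $\|x\|_W\le1$, and that each observation has an error of modulus at most $\sigma$. Let $\mathcal E_t(\sigma)$ be the infimum of the worst-case error in estimating $x(t)$, taken over all estimators, linear or not.

For $t=t_j\notin K_E(S)$ and the weight of Theorem 1(i), inequality (17) gives
$$\mathcal E_t(\sigma)\le\inf_{k\ge j}\Big(\frac1k+\sigma\|h_{j,k}\|_{\ell^1}\Big)\longrightarrow0\qquad\text{as }\sigma\to0 .$$
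Each kernel uses finitely many observations, so there is no additional truncation error.

For $t\in K_E(S)$ and any weight for $E$, take $y$ from Theorem 1(ii). The two signals $\pm y/\|y\|_W$ give the same observations. Hence $\mathcal E_t(\sigma)\ge1/\|y\|_W>0$, even for $\sigma=0$.

## VII. Discussion and future development

Theorem 1 gives a pathwise necessary condition for recovery that holds for every weight with finitely many singular points. The condition is also sufficient once the weight may depend on $S$. The theorem does not identify the slowest sufficient rate of vanishing. In particular, it does not assert that the mild rates of [2] suffice for infinite missing sets. Its kernels are obtained by duality and are not given in closed form.

The finiteness of $E$ is essential in Theorem 2(ii). Let $\nu_2(n)$ be the exponent of $2$ in $n$, and put
$$S=\{n\ne0:\ (-1)^{\nu_2(n)}n>0\}.$$
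For every $M$, the set $S\cap M\mathbb Z$ has bounded gaps. So no finite set of points recovers all values on $S$.

On the other hand, the masks of $E^{(k)}=\{0\}\cup\{2\pi2^{-j}:1\le j\le k\}$ include $\mathbb Z\setminus2^j\mathbb Z$ for $1\le j\le k$. They remove, one after another, the sets $S\cap\{\nu_2=j-1\}$, each of which lies in a half-line. Hence every $t\in S$ lies outside $K_{E^{(k)}}(S)$ for some $k$. The proof of Theorem 1(i) then gives a single weight, continuous outside the countable compact set $\bigcup_kE^{(k)}$, for which all values on $S$ are linearly recoverable.

A criterion for countable compact sets of degeneracy points, and the largest admissible $\varepsilon$ in Theorem 1(ii), are not determined here.
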